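# Beyond Two-Point Estimators in SignSGD and Muon: Zero-Order Optimization with Near-Linear Dimension Dependence in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-order (ZO) versions of SignSGD and Muon fine-tune large language models without backpropagation, but their guarantees carry high powers of the dimension $d$. We determine how much of this cost is necessary. Let the smoothness $L$, the gradient noise $\sigma$ and the accuracy $\varepsilon$ be measured in a norm and its dual, and let $\delta_0$ be the initial gap. We prove that in **every** norm, $\widetilde{\mathcal O}(dL\delta_0\sigma^2/\varepsilon^4)$ function values suffice to find an $\varepsilon$-stationary point, up to a term of lower order in $\varepsilon$. For SignSGD, Muon and layerwise Muon, a single-momentum method attains this rate for all $\varepsilon\le\sigma$, and we prove matching lower bounds in high dimension. In the geometry of SignSGD, function values are therefore as useful as full stochastic gradients in the worst case, up to a factor $\log^3 d$. Two-point estimators cannot reach this rate: up to logarithms, they lose a factor $d$ for SignSGD and $\min\{m,n\}$ for Muon on $m\times n$ matrices.

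## 1 Introduction

Adapting a pre-trained Large Language Model (LLM) to a new task is a stochastic non-convex problem,
$$
f^*:=\inf_{x\in\mathbb R^d}\big\{f(x):=\mathbb E_{\xi\sim\mathcal D}[f(x,\xi)]\big\},\tag{1}
$$
where $x$ collects the trainable weights and $f(x,\xi)$ is the loss on a sample $\xi$.

Several successful First-Order (FO) methods for (1) perform steepest descent in a non-Euclidean norm [Bernstein and Newhouse, 2024]. SignSGD [Bernstein et al., 2018] uses the $\ell_\infty$ norm and Muon [Jordan et al., 2024] uses the spectral norm. Later optimizers treat the norm as a design choice [Pethick et al., 2025].

When backpropagation does not fit in memory, ZO methods work with forward passes alone [Malladi et al., 2023]. Their standard tool is the two-point estimator along a random direction $e$,
$$
\widetilde\nabla f(x,\xi)=\frac{f(x+\tau e,\xi)-f(x-\tau e,\xi)}{2\tau}\,e.\tag{2}
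$$
In the Euclidean norm, (2) costs a factor $d$ relative to FO methods. In other norms, averaging the gradient noise can already cost FO methods a factor $d$, so one expects the two factors to multiply. We show that they do multiply for (2), and that a different use of function values pays only one factor $d$, whatever the norm.

## 2 Related Work and Our Contributions

**ZO SignSGD and Muon.** Our starting point is the work of Petrov et al. [2025]. They combined (2) with coordinate momentum and proved convergence of JAGUAR SignSGD and JAGUAR Muon under Euclidean assumptions. Later methods use subspace orthogonalization [Lang et al., 2026] and parameter-free steps in general norms [Bystrov et al., 2026]. To our knowledge, the optimal ZO complexity was not known in either geometry.

**ZO gradient estimators.** Two evaluations per sample are optimal for Euclidean stochastic convex problems [Duchi et al., 2015]. Compressed sensing has been used to recover gradients that are assumed to be approximately sparse [Wang et al., 2018; Cai et al., 2022; Qiu and Tong, 2024]. We use a decoder of the same kind with no structural assumption, and remove its bias by the randomized multilevel method [Rhee and Glynn, 2015; Asi et al., 2021].

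**Mean estimation in general norms.** Lugosi and Mendelson [2019] treat fully observed samples. Feldman et al. [2017] and Li et al. [2019] study statistical queries, for which the difficulty depends strongly on the norm. We count linear measurements of samples, and find that the high-accuracy complexity is essentially independent of the norm.

**Lower bounds.** The Euclidean FO bounds are due to Carmon et al. [2020] and Arjevani et al. [2023]. Zhang and Lin [2026] proved that a factor $\min\{m,n\}$ is necessary and sufficient in the spectral norm, for an oracle that returns gradients but no losses. Xia and Yuan [2026] proved a Euclidean ZO bound $\Omega(d\varepsilon^{-4})$, following a result on balls by Zhang et al. [2026]. Our hard instance shares the architecture of Xia and Yuan: a hidden chain, a reusable workspace, one gate per stage, and a log-Sobolev information bound. We design the gates to work in non-Euclidean norms and with arbitrary noise distributions.

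**Table 1.** The factor multiplying $L\delta_0\sigma^2/\varepsilon^4$ in the number of oracle calls.

| Method or oracle | Sign geometry | Spectral geometry, $n\le m$ | Any norm |
|---|---|---|---|
| JAGUAR [Petrov et al., 2025] ⁽¹⁾ | $\mathcal O(d^4)$ | $\mathcal O(m^{5/2}n^4)$ | – |
| Two values per sample | $\widetilde\Theta(d^2)$ | $\widetilde\Theta(mn^2)$ | $\mathcal O(d^2)$ |
| **Function values** | $\widetilde\Theta(d)$ | $\widetilde\Theta(mn)$ | $\widetilde{\mathcal O}(d)$ ⁽²⁾ |
| Values and gradients | $\Theta(d)$ | $\Theta(n)$ ⁽³⁾ | $\mathcal O(d)$ |

⁽¹⁾ From their Theorems 1 and 2, with Euclidean constants. In those constants, our third row gives $\widetilde{\mathcal O}(d^3)$ and $\widetilde{\mathcal O}(mn^3)$. ⁽²⁾ Plus a term of order $\varepsilon^{-2}$. ⁽³⁾ Known without loss values [Zhang and Lin, 2026]. The upper bounds in the second and fourth rows follow from standard arguments. Lower bounds hold in the regime of Theorem 3.

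### 2.1 Our Contributions

- We show that in every norm, estimating a gradient to small error $\varepsilon$ takes $\widetilde\Theta(d\sigma^2/\varepsilon^2)$ directional derivatives (Theorem 2). This lowers the general ZO bound from $d^2$ to $\widetilde{\mathcal O}(d)$ (Corollary 2), which even FO methods cannot improve for all norms at once.
- We give ZO versions of SignSGD, Muon and layerwise Muon that keep one momentum vector, use $\mathcal O(\log d)$ evaluations per iteration on average, and are minimax optimal up to logarithms (Corollary 1).
- We prove lower bounds for ZO, two-point and FO oracles with a single construction (Theorem 3).

The paper is theoretical. All proofs are in the appendix.

## 3 Main results

### 3.1 Preliminaries

**Notations.** Let $d\ge2$. We write $\|\cdot\|$ for a norm on $\mathbb R^d$, $\|\cdot\|_*$ for its dual, and $|\cdot|$ for the Euclidean or Frobenius norm. Let $\operatorname{lmo}(g)$ maximize $\langle g,u\rangle$ over $\|u\|\le1$, and let $\delta_0\ge f(x^0)-f^*$. The letter $\zeta$ denotes a standard Gaussian vector, and $w(W):=\mathbb E\|W\zeta\|$ for $W\in\mathbb R^{d\times d}$. Positive absolute constants $c,C$ may change from line to line.

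Two geometries receive special attention.

- The *sign geometry* has the $\ell_\infty$ norm, with dual $\ell_1$ and $\operatorname{lmo}=\operatorname{sign}$. We set $r=d$.
- The *spectral geometry* has the operator norm on $\mathbb R^{m\times n}$, $2\le n\le m$. Its dual is the nuclear norm and $\operatorname{lmo}$ is the polar factor. We set $d=mn$ and $r=n$.

In both, $|g|\le\|g\|_*\le\sqrt r\,|g|$.

**Assumption 1 (Smoothness).** $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y$.

**Assumption 2 (Bounded variance).** $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|_*^2\le\sigma^2$ for all $x$.

**Assumption 3 (Finite differences).** The map $\nabla f(\cdot,\xi)$ is $\bar L(\xi)$-Lipschitz in the Euclidean norm, with $\mathbb E\bar L(\xi)^2\le\bar L^2$. The oracle returns $\hat f(x,\xi)$ with $|\hat f(x,\xi)-f(x,\xi)|\le\Delta$.

The goal is a point with $\|\nabla f(x)\|_*\le\varepsilon$, with probability at least $2/3$. Since $\|\nabla f(x^0)\|_*^2\le2L\delta_0$, we assume $\varepsilon^2\le2L\delta_0$.

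We describe our methods in terms of *probes*, meaning directional derivatives $\langle\nabla f(x,\xi),u\rangle$. A probe costs two function values in the following sense.

**Lemma 1.** *Suppose a method makes at most $N$ probes and probes each sample at one point only. Let $\eta,\tau>0$. Under Assumption 3, its run on the losses $f(x,\xi)+\eta\langle\zeta,x\rangle$, with an independent $\zeta$ for each sample, can be simulated with $2N$ values of $\hat f$. The error in total variation is at most $\sqrt{Nd}\,(\bar L\tau+\Delta/\tau)/\eta$.*

Choose $\eta$ with $\eta^2\mathbb E\|\zeta\|_*^2=\varepsilon^2$. This leaves $f$ unchanged and replaces $\sigma$ by $\sigma+\varepsilon$. Run a method at expected accuracy $\varepsilon/10$, and stop it at $N$ equal to ten times its expected number of probes. By Markov's inequality and Lemma 1, every probe bound below then becomes a bound on function values, provided that $\Delta\le c\eta^2/(Nd\bar L)$. The constant $\bar L$ does not affect the number of calls.

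### 3.2 Zero-Order SignSGD and Muon with a Decoded Gradient Approximation

**Algorithm 1** (ZO momentum method)

1. **Parameters:** stepsize $\gamma$, momentum $\beta$, matrix $W$, number of iterations $T$. Set $m^{-1}=0$.
2. For $t=0,\dots,T-1$:
   - sample $\xi^t$ and compute $\hat g^t=\texttt{Decode}(\nabla f(x^t,\xi^t),W)$;
   - set $m^t=\beta m^{t-1}+(1-\beta)\hat g^t$ and $x^{t+1}=x^t-\gamma\operatorname{lmo}(m^t)$.
3. **Return** $\hat x$ drawn uniformly from $x^0,\dots,x^{T-1}$.

**Subroutine** $\texttt{Decode}(g,W)$

1. Let $J=\lceil\log_2d\rceil$. Sample $j\in\{0,\dots,J\}$ with probability $p_j\propto2^{-j}$.
2. Probe $g$ along $W\zeta_1,\dots,W\zeta_{2^j}$, with independent $\zeta_i$.
3. Let $g_{[k]}$ minimize $\|\cdot\|_*$ among vectors that agree with the first $k$ probes, breaking ties by the Euclidean norm. Put $g_{[1/2]}=0$.
4. **Return** $(g_{[2^j]}-g_{[2^{j-1}]})/p_j$.

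**Lemma 2.** *For every norm, $g$ and $W$, the estimator $\hat g=\texttt{Decode}(g,W)$ uses at most $J+1$ probes in expectation, and*
$$
\mathbb E\,W^\top\hat g=W^\top g,\qquad
\mathbb E|W^\top\hat g|^2\le C\log d\cdot w(W)^2\|g\|_*^2,\qquad
\mathbb E|W^\top\hat g|^4\le Cd\,w(W)^4\|g\|_*^4 .
$$

**Discussion.** In the sign geometry with $W=I$, the second moment is $\mathcal O(\log^2d)\|g\|_1^2$, compared with $d|g|^2$ for (2). Noise is expensive to average in $\ell_1$ when it is sparse, and that is exactly when it is cheap to decode. This is why the two costs need not multiply.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\|g\|_*\le|W^\top g|$ for all $g$. Run Algorithm 1 with any unbiased estimator satisfying $\mathbb E|W^\top\hat g|^2\le A\|g\|_*^2$, and with*
$$
\alpha:=1-\beta=\frac{\varepsilon^2}{576A(\sigma+\varepsilon)^2},\qquad
\gamma=\frac{\alpha\varepsilon}{20L},\qquad
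T=\Big\lceil\frac{200L\delta_0}{\alpha\varepsilon^2}\Big\rceil .
$$
*Then $\mathbb E\|\nabla f(\hat x)\|_*\le\varepsilon$. With* `Decode`*, the expected number of probes is $\mathcal O\big(w(W)^2\log^2d\cdot L\delta_0(\sigma+\varepsilon)^2/\varepsilon^4\big)$.*

**Corollary 1.** *Let $x$ consist of $B$ matrices $X_b\in\mathbb R^{m_b\times n_b}$, $n_b\le m_b$, and let $\|x\|=\max_b\|X_b\|_{\rm op}/\rho_b$ with weights $\rho_b>0$. Let $W$ multiply block $b$ by $\rho_b\sqrt{d/m_b}$. Then Algorithm 1 needs*
$$
\mathcal O\Big[d\log^2d\,\log(2B)\Big(\frac{L\delta_0}{\varepsilon^2}+\frac{L\delta_0\sigma^2}{\varepsilon^4}\Big)\Big]
$$
*probes. The case $B=1$ is Muon, and the case of $1\times1$ blocks is SignSGD.*

**Discussion.** The variance of $\hat g^t$ contains a term proportional to $\|\nabla f(x^t)\|_*^2$. Petrov et al. [2025] regard such a term as an obstacle to convergence, but Theorem 1 shows that momentum absorbs it. As in their methods, only $2d$ numbers persist between iterations. On the other hand, `Decode` solves convex programs, and Lemma 1 needs a smaller $\Delta$ than their analysis does.

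Theorem 1 also gives the standard upper bounds in Table 1. With $W=\sqrt rI$, the full stochastic gradient has $A=r$, and the two-point estimator $d\,g_ie_i$ with uniform $i$ has $A=dr$. For a general norm, $W=I$ in the coordinates (3) below gives $A=d$ and $A=d^2$.

### 3.3 Zero-Order Steepest Descent in an Arbitrary Norm

In a general norm, there may be no $W$ admissible in Theorem 1 with $w(W)^2=\widetilde{\mathcal O}(d)$. We therefore choose a sequence of matrices $W_i$, each aimed at the error left by the previous ones, and combine the results by weighted least squares.

We use two classical facts. By John's theorem, we may choose coordinates in which
$$
\|g\|_*\le|g|\le\sqrt d\,\|g\|_*,\qquad |x|\le\|x\|\le\sqrt d\,|x|.\tag{3}
$$
By Pisier's $K$-convexity bound [Pisier, 1989, Chapter 2], there is $K=C\log d$ such that for every norm and every measurable $h:\mathbb R^d\to\mathbb R^d$,
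$$
w\big(\mathbb E[h(\zeta)\zeta^\top]\big)\le K\big(\mathbb E\|h(\zeta)\|^2\big)^{1/2}.\tag{4}
$$

**Algorithm 2** (Gradient estimation at $x$, in coordinates (3), scaled so that $\sigma=1$)

1. **Parameters:** number of rounds $R$, batch size $M$. Set $H_0=0$.
2. Read one sample gradient $g^\circ$ with $d$ probes. For each later sample put $g=\nabla f(x,\xi)-g^\circ$.
3. Call a sample *light* if two independent standard Gaussian probes of $g$ both lie in $[-d,d]$. Put $v=g$ if it is light and $v=0$ otherwise. A *$W$-reading* is $Y=W^\top\texttt{Decode}(v,W)$ for a fresh sample.
4. For $i=1,\dots,R$:
   - set $W_1=I/d$, and $W_i=K^{-1}\mathbb E_\zeta[\operatorname{lmo}(H_{i-1}^{-1/2}\zeta)\zeta^\top]$ for $i>1$;
   - let $\hat\Sigma_i$ be the average of $YY^\top$ over $M$ independent $W_i$-readings;
   - set $A_i=\hat\Sigma_i/(1+\operatorname{tr}\hat\Sigma_i)+I/d$ and $H_i=H_{i-1}+W_iA_i^{-1}W_i^\top$.
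5. For each $i$, let $\bar Y_i$ be the average of $M$ new $W_i$-readings.
6. Let $\bar h$ be the average of $g-v$ over $dM$ new samples, reading those that are not light in full.
7. **Return** $\hat\mu=g^\circ+\bar h+H_R^{-1}\sum_iW_iA_i^{-1}\bar Y_i$.

The key property is that step 4 succeeds whatever the observed covariances are.

**Lemma 3.** *Let $R=\lceil Cd\log d\rceil$. For arbitrary symmetric matrices $A_i\succeq I/d$ with $\operatorname{tr}A_i\le2$, the recursion in step 4 satisfies $w(W_i)\le1$ for all $i$, and $\mathbb E\|H_R^{-1/2}\zeta\|_*\le2K$.*

**Theorem 2.** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$, and let Assumption 2 hold.*

*(a) With $R$ from Lemma 3 and $M=\lceil C\sigma^2\varepsilon^{-2}\log^3d\rceil+Rd^5$, Algorithm 2 achieves $\mathbb E\|\hat\mu-\nabla f(x)\|_*\le\varepsilon$. Its expected number of probes is*
$$
\mathcal O\Big[d\log^5d\cdot\frac{\sigma^2}{\varepsilon^2}+d^7\log^3d\Big].
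$$
*(b) In the same norm, every estimator with this accuracy needs at least $c\,d\sigma^2/(\varepsilon^2\log^2d)$ probes in expectation on some instance.*

**Corollary 2.** *Under Assumptions 1 and 2, in any norm, steepest descent with Algorithm 2 reaches $\mathbb E\|\nabla f(\hat x)\|_*\le\varepsilon$ with an expected number of probes*
$$
\mathcal O\Big[d\log^5d\cdot\frac{L\delta_0\sigma^2}{\varepsilon^4}+d^7\log^3d\cdot\frac{L\delta_0}{\varepsilon^2}\Big].
$$

**Discussion.** In the worst norms, one needs order $d\sigma^2/\varepsilon^2$ samples to estimate a gradient even when every sample gradient is fully visible. Theorem 2 says that with about this many samples, polylogarithmically many numbers per sample always suffice. The additive term pays for learning the covariances. We have not optimized its exponent, and we do not know whether it can be removed in every norm. Algorithm 2 stores $d\times d$ matrices, so this is a result about oracle complexity and not about memory.

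### 3.4 Lower Bounds

We allow arbitrary randomized adaptive algorithms, exact values, and three oracles.

- **ZO** returns $f(x,\xi)$ for a new or previously used sample.
- **2P** returns $f(x,\xi)$ and $f(x',\xi)$ for a chosen pair $x,x'$ and a new sample.
- **FO** returns $f(x,\xi)$ and $\nabla f(x,\xi)$ for a new or previously used sample.

**Theorem 3.** *Consider the sign or the spectral geometry, and suppose that*
$$
L\delta_0\ge C\varepsilon^2,\qquad\sigma\ge C\varepsilon,\qquad d\ge C\,\frac{L\delta_0}{\varepsilon^2}\log\frac{d\sigma}{\varepsilon}.
$$
*Any algorithm that finds an $\varepsilon$-stationary point with probability $2/3$ on all instances satisfying Assumptions 1–3, with $\Delta=0$ and $\bar L$ sufficiently large, needs at least*
$$
c\,d\,\frac{L\delta_0\sigma^2}{\varepsilon^4}\ \ \text{(ZO)},\qquad
\frac{c\,dr}{\log(2r)}\,\frac{L\delta_0\sigma^2}{\varepsilon^4}\ \ \text{(2P)},\qquad
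c\,r\,\frac{L\delta_0\sigma^2}{\varepsilon^4}\ \ \text{(FO)}
$$
*oracle calls. For 2P we also assume $\sigma\ge C\varepsilon\sqrt{d/r}$, which adds no condition in the sign geometry.*

**Discussion.** In the sign geometry, the FO lower bound is within a factor $\log^3d$ of the ZO upper bound of Corollary 1. In the spectral geometry, giving up gradients costs a factor $\widetilde\Theta(m)$. Restricting to two-point feedback costs $\widetilde\Theta(d)$ relative to FO in both.

These are worst-case statements under Assumptions 1 and 2. Under coordinate-wise variance bounds, FO SignSGD has no explicit factor $d$ [Tao et al., 2026]. If every sample loss is as smooth as $f$, variance reduction can improve the power of $\varepsilon$.

**Remark 1.** Let $\mathsf T$ be the least constant with $\mathbb E\|\sum_i\zeta_ix_i\|^2\le\mathsf T^2\sum_i\|x_i\|^2$ for all vectors $x_i$ and independent scalar standard Gaussians $\zeta_i$. Then Theorem 1 applies with $w(W)^2\le\mathsf T^2d$, and the ZO bound of Theorem 3 holds with $cd/\mathsf T^2$ in place of $d$ throughout. Layerwise spectral norms, and $\ell_p$ and Schatten norms with $p\ge2$, have $\mathsf T=\mathcal O(\sqrt{\log d})$. For all of them, Algorithm 1 is optimal up to logarithms.

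## References

- Aras, Lee, Pananjady, Courtade (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. Math. Program.
- Asi, Carmon, Jambulapati, Jin, Sidford (2021). Stochastic bias-reduced gradient methods. NeurIPS.
- Bernstein, Newhouse (2024). Old optimizer, new norm: an anthology. arXiv:2409.20325.
- Bernstein, Wang, Azizzadenesheli, Anandkumar (2018). signSGD: compressed optimisation for non-convex problems. ICML.
- Bystrov, Medyakov, Bylinkin, Beznosikov (2026). Zero-order parameter-free optimization for LMO-based methods. arXiv:2606.14970.
- Cai, McKenzie, Yin, Zhang (2022). Zeroth-order regularized optimization (ZORO). SIAM J. Optim.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. Math. Program.
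- Cutkosky, Mehta (2020). Momentum improves normalized SGD. ICML.
- Dani, Hayes, Kakade (2008). Stochastic linear optimization under bandit feedback. COLT.
- Duchi, Jordan, Wainwright, Wibisono (2015). Optimal rates for zero-order convex optimization. IEEE Trans. Inf. Theory.
- Feldman, Guzmán, Vempala (2017). Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA.
- Figiel, Lindenstrauss, Milman (1977). The dimension of almost spherical sections of convex bodies. Acta Math.
- Jordan et al. (2024). Muon: an optimizer for hidden layers in neural networks.
- Lang et al. (2026). Powering up zeroth-order training via subspace gradient orthogonalization. arXiv:2602.17155.
- Lenglart (1977). Relation de domination entre deux processus. Ann. Inst. H. Poincaré B.
- Li, Nikolov, Razenshteyn, Waingarten (2019). On mean estimation for general norms with statistical queries. COLT.
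- Liaw, Mehrabian, Plan, Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. GAFA Seminar Notes.
- Lugosi, Mendelson (2019). Near-optimal mean estimators with respect to general norms. Probab. Theory Relat. Fields.
- Malladi et al. (2023). Fine-tuning language models with just forward passes. NeurIPS.
- Pethick et al. (2025). Training deep learning models with norm-constrained LMOs. ICML.
- Petrov et al. (2025). Leveraging coordinate momentum in SignSGD and Muon. arXiv:2506.04430.
- Pisier (1989). *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press.
- Qiu, Tong (2024). Gradient compressed sensing. arXiv:2405.16805.
- Rhee, Glynn (2015). Unbiased estimation with square root convergence for SDE models. Oper. Res.
- Tao, Yu, Zhang (2026). When and why SignSGD outperforms SGD. arXiv:2605.06615.
- Wang, Du, Balakrishnan, Singh (2018). Stochastic zeroth-order optimization in high dimensions. AISTATS.
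- Xia, Yuan (2026). On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
- Zhang, H., et al. (2026). Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.
- Zhang, J., Lin (2026). Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.

## A Proofs for the ZO Momentum Method (Algorithm 1)

### A.1 Proof of Lemma 1

By Gram–Schmidt and linearity, we may assume that the directions used on one sample are orthonormal. There are then at most $d$ of them, and the term $\eta\langle\zeta,x\rangle$ adds independent $\mathcal N(0,\eta^2)$ noise to each answer.

We answer a probe with the central difference of $\hat f$ at step $\tau$, plus independent $\mathcal N(0,\eta^2)$ noise. Condition on the samples and on the method's randomness. Given the past, the simulated and ideal answers are Gaussians of variance $\eta^2$ whose means differ by at most $\bar L(\xi)\tau/2+\Delta/\tau$. At most $N$ samples are used. The chain rule therefore bounds the expected Kullback–Leibler divergence by $Nd(\bar L\tau+\Delta/\tau)^2/(2\eta^2)$, and Pinsker's inequality gives the claim. ∎

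### A.2 Proof of Lemma 2

We have $2^{-j-1}\le p_j\le2^{-j}$, so the expected number of probes is $\sum_jp_j2^j\le J+1$. The expectation of $\hat g$ telescopes to $\mathbb Eg_{[2^J]}$. The vectors $\zeta_1,\dots,\zeta_{2^J}$ span $\mathbb R^d$ almost surely, so $W^\top g_{[2^J]}=W^\top g$.

We use the matrix deviation inequality [Liaw et al., 2017]. For a standard Gaussian $k\times d$ matrix $\Gamma$, a bounded set $S$ and $t\ge0$, with probability at least $1-2e^{-t^2}$,
$$
\sup_{y\in S}\big||\Gamma y|-\sqrt k|y|\big|\le C\Big(\mathbb E\sup_{y\in S}\langle\zeta,y\rangle+t\sup_{y\in S}|y|\Big).
$$
Take $S=\{W^\top v:\|v\|_*\le1\}$. The first term in the bracket is $w:=w(W)$, and $\sup_S|y|\le\sqrt{\pi/2}\,w$ by symmetry. We have $\|g-g_{[k]}\|_*\le2\|g\|_*$, and $W^\top(g-g_{[k]})$ is orthogonal to $\zeta_1,\dots,\zeta_k$. Integrating the tail gives
$$
\big(\mathbb E|W^\top(g-g_{[k]})|^4\big)^{1/4}\le Cw\|g\|_*/\sqrt k .
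$$
This also holds for $k=1/2$. Hence, for $q\in\{2,4\}$,
$$
\mathbb E|W^\top\hat g|^q\le Cw^q\|g\|_*^q\sum_{j=0}^J2^{j(q-1)}2^{-jq/2}.
$$
The sum is $J+1$ for $q=2$ and at most $4d$ for $q=4$. ∎

### A.3 Proof of Theorem 1

Put $g_t=\nabla f(x^t)$. Smoothness and the definition of $\operatorname{lmo}$ give
$$
f(x^{t+1})\le f(x^t)-\gamma\|g_t\|_*+2\gamma\|m^t-g_t\|_*+L\gamma^2/2.\tag{5}
$$
Following Cutkosky and Mehta [2020], write
$$
m^t-g_t=\alpha\sum_{s\le t}\beta^{t-s}(\hat g^s-g_s)+\alpha\sum_{s\le t}\beta^{t-s}(g_s-g_t)-\beta^{t+1}g_t .
$$
Since $\|g_s-g_t\|_*\le L\gamma(t-s)$, the last two terms have total norm at most $2L\gamma/\alpha+\beta^{t+1}\|g_0\|_*$.

Call the first term $\mathcal M$. For fixed $t$, $W^\top\mathcal M$ is a sum of martingale differences. The sum $\mathcal V$ of their conditional second moments satisfies, pathwise,
$$
\sqrt{\mathcal V}\le\sqrt A\,\alpha\Big(\sum_{j\ge0}\beta^{2j}(\sigma+\|g_t\|_*+L\gamma j)^2\Big)^{1/2}
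\le\sqrt{A\alpha}\,\Big(\sigma+\|g_t\|_*+\frac{2L\gamma}\alpha\Big).
$$
Lenglart's inequality with exponent $1/2$ [Lenglart, 1977] gives $\mathbb E|W^\top\mathcal M|\le3\mathbb E\sqrt{\mathcal V}$. Since $3\sqrt{A\alpha}=\varepsilon/(8(\sigma+\varepsilon))$,
$$
\mathbb E\|\mathcal M\|_*\le\frac\varepsilon8+\frac18\mathbb E\|g_t\|_*+\frac{L\gamma}{4\alpha}.
$$
Substitute into (5), average over $t$, and use $\|g_0\|_*\le\sqrt{2L\delta_0}$ and $\varepsilon\le\sqrt{2L\delta_0}$:
$$
\frac34\,\mathbb E\|\nabla f(\hat x)\|_*\le\frac{\delta_0}{\gamma T}+\frac\varepsilon4+\frac{5L\gamma}\alpha+\frac{2\|g_0\|_*}{\alpha T}
\le\frac\varepsilon{10}+\frac\varepsilon4+\frac\varepsilon4+\frac\varepsilon{50}<\frac{3\varepsilon}4 .
$$
The hypothesis makes $W$ invertible. By Lemma 2, `Decode` is then unbiased, has $A=Cw(W)^2\log d$, and uses $\mathcal O(\log d)$ probes on average. ∎

### A.4 Proof of Corollary 1

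For $g=(G_b)$, Cauchy–Schwarz and $\sum_bm_bn_b=d$ give $\|g\|_*\le\sum_b\rho_b\sqrt{n_b}|G_b|\le|W^\top g|$. For standard Gaussian blocks $\Gamma_b$, the variable $\|\Gamma_b\|_{\rm op}/\sqrt{m_b}$ has mean at most $2$ and is $1$-Lipschitz in $\Gamma_b$. Gaussian concentration gives $w(W)\le\sqrt d\,(2+\sqrt{2\log B})$. Now apply Theorem 1. ∎

## B Proofs for Arbitrary Norms (Algorithm 2)

We use repeatedly that the expected norm of a centered Gaussian vector is monotone in its covariance, which follows from Jensen's inequality.

### B.1 Proof of Lemma 3

The bound $w(W_1)\le1$ follows from (3), and $w(W_i)\le1$ for $i>1$ follows from (4). By (3), $\|W_i\|_{\rm op}\le\sqrt{\pi/2}\,\mathbb E|W_i\zeta|\le2$. Hence
$$
H_1\succeq I/(2d^2),\qquad H_R\preceq4dR\,I .
$$
We track $\det H_i$, as in the analysis of linear bandits [Dani et al., 2008]. Let $S=H_i^{-1/2}$ and $a_i=\mathbb E\|S\zeta\|_*$, and abbreviate $W=W_{i+1}$, $A=A_{i+1}$. The definition of $W$ and Cauchy–Schwarz give
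$$
\frac{a_i}K=\operatorname{tr}(W^\top S)=\operatorname{tr}\big(A^{1/2}\cdot A^{-1/2}W^\top S\big)\le\sqrt{2\operatorname{tr}(SWA^{-1}W^\top S)} .
$$
Since $\det(I+P)\ge1+\operatorname{tr}P$ for $P\succeq0$,
$$
\frac{\det H_{i+1}}{\det H_i}=\det(I+SWA^{-1}W^\top S)\ge1+\frac{a_i^2}{2K^2}.
$$
The sequence $a_i$ is nonincreasing. If $a_R>2K$, then $3^{R-1}\le\det H_R/\det H_1\le(8Rd^3)^d$. This is false for $R=\lceil Cd\log d\rceil$ with $C$ large. ∎

### B.2 Proof of Theorem 2(a)

Take $\sigma=1$ and condition on $g^\circ$. Put $s^2=\mathbb E[\|g\|_*^2\mid g^\circ]$, so that $\mathbb Es^2\le4$.

*Screening.* By (3), $\mathbb E|g|^2\le ds^2$. By Chebyshev's inequality, a sample fails to be light with probability at most $2s^2/d$. Step 6 therefore costs at most $dM(2+2s^2)$ probes in expectation, and
$$
\mathbb E\|\bar h-\mathbb E(g-v)\|_*\le\sqrt{\mathbb E|g|^2/(dM)}\le s/\sqrt M .\tag{6}
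$$
Given $g$, the sample is light with probability at most $(d/|g|)^2$. Since $\|g\|_*\le|g|$, it follows that $\mathbb E\|v\|_*^4\le d^2s^2$. By Lemmas 2 and 3, conditionally on $W_i$, a $W_i$-reading satisfies
$$
\mathbb EY=W_i^\top\mathbb Ev,\qquad\mathbb E|Y|^2\le Cs^2\log d,\qquad\mathbb E|Y|^4\le Cd^3s^2.\tag{7}
$$

*Covariances.* Let $\Sigma_i=\mathbb E[YY^\top\mid W_i]$, and let $\tilde\Sigma_i$ be the average of $YY^\top$ over the $W_i$-readings in step 5. By (7), both $\mathbb E|\hat\Sigma_i-\Sigma_i|^2$ and $\mathbb E|\tilde\Sigma_i-\Sigma_i|^2$ are at most $Cd^3s^2/M$. Summing over $i$ and using $M\ge Rd^5$,
$$
\mathbb E\max_i\big(|\hat\Sigma_i-\Sigma_i|+|\tilde\Sigma_i-\Sigma_i|\big)\le Cs/d .
$$
Define $\kappa=\max_i\big(1+\operatorname{tr}\hat\Sigma_i+d\,|\tilde\Sigma_i-\hat\Sigma_i|\big)$. Since $\operatorname{tr}\hat\Sigma_i\le\operatorname{tr}\Sigma_i+d|\hat\Sigma_i-\Sigma_i|$, we get $\mathbb E\kappa\le C(1+s^2)\log d$. The definition of $A_i$ gives
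$$
\tilde\Sigma_i\preceq\hat\Sigma_i+|\tilde\Sigma_i-\hat\Sigma_i|\,I\preceq\kappa A_i .\tag{8}
$$

*Error.* Write $H=H_R$, and let $Y_{il}$ be the readings in step 5. Conditionally on step 4,
$$
\bar v:=\frac1M\sum_{i,l}H^{-1}W_iA_i^{-1}Y_{il}
$$
is a sum of independent vectors. By (7) and the definition of $H$, its mean is $\mathbb Ev$. Gaussian symmetrization gives
$$
\mathbb E\|\bar v-\mathbb Ev\|_*\le\sqrt{2\pi}\;\mathbb E\Big\|\frac1M\sum_{i,l}\zeta_{il}H^{-1}W_iA_i^{-1}Y_{il}\Big\|_*,
$$
with independent scalar standard Gaussians $\zeta_{il}$. Given all readings, the vector on the right is Gaussian. By (8), its covariance is
$$
\frac1MH^{-1}\Big(\sum_iW_iA_i^{-1}\tilde\Sigma_iA_i^{-1}W_i^\top\Big)H^{-1}\preceq\frac\kappa MH^{-1}.
$$
Lemma 3 now yields $\mathbb E\|\bar v-\mathbb Ev\|_*\le CK\sqrt{\mathbb E\kappa/M}$.

Since $\nabla f(x)=g^\circ+\mathbb E(g-v)+\mathbb Ev$, adding (6) and averaging over $g^\circ$ bounds the total error by $C\log^{3/2}d/\sqrt M\le\varepsilon$. The expected number of probes is $\mathcal O(RM\log d)$, which is the stated bound. ∎

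### B.3 Proof of Theorem 2(b)

By the theorem of Figiel, Tomczak-Jaegermann and Pisier [Pisier, 1989, Chapter 3], there are coordinates in which $\mathbb E\|\zeta\|_*^2=1$ and $(\mathbb E\|\zeta\|^2)^{1/2}\le Cd\log d$. Suppose an estimator makes at most $N$ probes in expectation. Take linear losses $\langle\theta+\sigma\zeta,x\rangle$, with a fresh $\zeta$ per sample and the prior $\theta\sim\mathcal N(0,\sigma^2h^2I)$, where $h^2=d/(4N)$.

Orthonormalize the probes of each sample. The posterior of $\theta$ is Gaussian with precision $\sigma^{-2}(h^{-2}I+G)$, where $G\succeq0$ and $\operatorname{tr}G$ is at most the number of probes. With probability at least $1/2$, $\operatorname{tr}G\le2N$. In that case at least $d/2$ eigenvalues of $G$ are at most $h^{-2}$, so the posterior covariance dominates $\sigma^2h^2P/2$ for an orthogonal projector $P$ of rank at least $d/2$.

By symmetry and convexity, the posterior expected error of any estimate is then at least $\sigma h\,\mathbb E\|P\zeta\|_*/\sqrt2$. Moreover,
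$$
d/2\le\mathbb E\langle P\zeta,\zeta\rangle\le(\mathbb E\|P\zeta\|_*^2)^{1/2}\cdot Cd\log d .
$$
The first and second moments of a Gaussian norm are comparable, so $\mathbb E\|P\zeta\|_*\ge c/\log d$. Thus $\varepsilon\ge c\sigma\sqrt{d/N}/\log d$. ∎

### B.4 Proof of Corollary 2

Let $m^t$ be the output of Algorithm 2 at $x^t$ with accuracy $\varepsilon/8$. Set $x^{t+1}=x^t-\gamma\operatorname{lmo}(m^t)$, with $\gamma=\varepsilon/(2L)$ and $T=\lceil4L\delta_0/\varepsilon^2\rceil$, and return a uniformly random iterate. Averaging (5) gives $\mathbb E\|\nabla f(\hat x)\|_*\le\varepsilon/2+\varepsilon/4+\varepsilon/4$. ∎

## C Proofs for the Lower Bounds

### C.1 The Hard Instance

In both geometries, view $x$ as a matrix with $r$ columns and $m=d/r$ free entries per column. In the sign geometry this matrix is diagonal. Then $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms. Split $x=(Y,Z)$, where $Z$ has $k=\lceil r/2\rceil$ columns. Either norm of $x$ lies between the maximum and the sum of the corresponding norms of the blocks.

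Fix an integer $T\ge1$ and a noise level $s\ge C$ with $d\ge CT\log(ds)$. The block $Y$ carries a chain of $T$ hidden coordinates. Advancing coordinate $t$ will require aligning $Z$ with a hidden key $u_t$.

**The chain.** On the $Y$ block, $\|G\|_*\le\sqrt r|G|$, and a standard Gaussian element has expected nuclear norm at least $cr\sqrt m$. The Dvoretzky–Milman theorem [Figiel et al., 1977] says that a norm bounded by $b|\cdot|$, with Gaussian mean $\mathsf E$, is $2$-equivalent to a Euclidean norm on a subspace of dimension $c(\mathsf E/b)^2$. This gives a linear map $Q$ from the $Y$ block to $\mathbb R^D$, $D\ge cd$, with
$$
|v|/2\le\|Q^\top v\|_*\le|v|,\qquad\text{and hence}\qquad|QY|\le\|Y\| .
$$
Let $\chi\in C^\infty$ be nonincreasing, equal to $1$ on $(-\infty,1]$, and zero exactly on $[2,\infty)$. Put $R=C_2\sqrt T$ and $\pi(y)=y\,\chi(|y|/R)$. Let $V=(v_1,\dots,v_T)$ be a uniformly random orthonormal frame in $\mathbb R^D$, and define
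$$
a=V^\top\pi(QY),\qquad\Theta_t(a)=\chi(a_t)\,\chi\Big(2\sum_{l<t}\chi(a_l-1)\Big).
$$
If $\Theta_t\ne0$, then $a_t<2$ and $a_l>2$ for all $l<t$. So at most one $\Theta_t$ is nonzero at any point.

**The keys.** Let $\vartheta_t$ be independent standard Gaussian elements of the $Z$ block. Put $\theta_t=\sin\vartheta_t$ entrywise and $u_t=\theta_t/(k\sqrt m)$, so that $\|u_t\|_*\le1$. Hoeffding's inequality and the standard operator norm bound for matrices with independent bounded centered entries show that, with probability at least $0.99$,
$$
\|ku_t\|\le C_0\quad\text{and}\quad|ku_t|^2\ge k/3\qquad\text{for all }t.\tag{9}
$$
Here we use $\mathbb E\sin^2\vartheta>0.4$ and $T\le d$. In the spectral case we also use $m\ge\sqrt d$. In the sign case the first inequality always holds.

Define $\rho(Z)=Z(I+Z^\top Z)^{-1}$ and $b_t(Z)=\langle u_t,\rho(Z)\rangle$. The matrix $\rho(Z)$ is the upper right block of the resolvent $\big(\begin{smallmatrix}\mathrm iI&Z\\Z^\top&\mathrm iI\end{smallmatrix}\big)^{-1}$, which has operator norm at most $1$. Differentiating the resolvent gives $D\rho(0)=\mathrm{id}$ and
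$$
\begin{gathered}
\|\rho\|\le1,\qquad\|D\rho[E]\|\le\|E\|,\qquad\|D^2\rho[E,E']\|\le2\|E\|\|E'\|,\\
\|D\rho[E]\|_*\le2\|E\|_*,\qquad\|D^2\rho[E,E']\|_*\le4\|E\|_*\|E'\|.
\end{gathered}\tag{10}
$$

**The objective.** Take $C_0\ge1$, $\lambda=1200C_0^2$ and $b_0=1/(24\lambda)$. Let $\Phi$ be the standard normal distribution function. Choose two $C^\infty$ functions:

- $\psi$ vanishes exactly on $(-\infty,b_0]$ and has $0\le\psi'\le1$;
- $\Lambda$ is nondecreasing, vanishes on $[-\frac12,\frac12]$, is constant on $[4,\infty)$, and has $\Lambda'=C_1$ on $(-\infty,-1]\cup[1,3]$.

With $x^0=0$, set
$$
\phi(a,Z)=\frac{\lambda}{2k}|Z|^2-\sum_t\Lambda(a_t)-\sum_t\Theta_t(a)\big[b_t+\psi(b_t)\Phi(a_t)\big],
$$
$$
F(x)=\phi(a,Z)+\tfrac12\big(|QY|-R/2\big)_+^2 .
$$

**The samples.** A sample consists of independent noisy copies $\tilde u_t$ of all keys, and an offset $\omega$:
$$
F(x,\xi)=F(x)-\sum_t\Theta_t(a)\langle\tilde u_t-u_t,\rho(Z)\rangle+\omega .
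$$
Let $\Gamma,\Gamma'$ be standard Gaussian, let $j$ be a uniformly random column, and let $P_j$ set all other columns to zero. A copy of the key built from $\theta$ is
$$
\tilde u=\frac{\theta+s\Gamma}{k\sqrt m}\ \ \text{(ZO)},\qquad
\tilde u=\frac{P_j(\theta+s\Gamma)}{\sqrt m}+\frac{s\Gamma'}{k\sqrt m}\ \ \text{(2P)},\qquad
\tilde u=\frac{P_j(\theta+s\Gamma)}{\sqrt m}\ \ \text{(FO)}.
$$
In each case $\mathbb E\tilde u=u$ and $\mathbb E\|\tilde u-u\|_*^2\le Cs^2$. For 2P, $\omega$ is a centered Gaussian of very large variance. Otherwise $\omega=0$.

### C.2 Technical Lemmas

**Lemma 4.** *The absolute constants $C_1,C_2$ and $\epsilon_0>0$ can be chosen so that the following holds under (9).*

*(i) $F$ satisfies Assumptions 1 and 2 with $L\le C$ and $\sigma\le Cs$. Also $F(0)-\inf F\le CT$, and Assumption 3 holds with $\bar L\le Cs\sqrt T$.*

*(ii) If $\|\nabla F(x)\|_*\le\epsilon_0$, then $a_T>3$.*

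*Proof.* (i) Since $\chi\ge0$ has bounded second derivative, $\chi'^2\le C\chi$. Where $\Theta_t\ne0$ we have $\sum_{l<t}\chi(a_l-1)<1$, so the gradient and Hessian of $\Theta_t$ have Euclidean operator norm at most $C$. Where $\Theta_t=0$, all its derivatives vanish. By (10), $b_t$ and its first two derivatives are bounded with respect to $\|\cdot\|$.

The last sum in $\phi$ and its first two derivatives are therefore bounded by a constant independent of $C_1$. Choose $C_1$ so that
$$
\partial_{a_t}\phi\le-1\quad\text{whenever }a_t\in(-\infty,-1]\cup[1,3].\tag{11}
$$
The second derivatives of $\phi$ are bounded, using $\langle E,E'\rangle\le k\|E\|\|E'\|$ for its first term. Also $|\nabla_a\phi|\le C\sqrt T$, $\|D\pi\|\le C$ and $\|D^2\pi\|\le C/R$. The chain rule shows that $F$ is $C$-smooth.

The gap bound holds because $\Lambda$ is bounded above. At each point only one $t$ contributes to the gradient noise, whose dual norm is at most $C\|\tilde u_t-u_t\|_*$. Similarly, $\bar L(\xi)\le C(1+\max_t\|\tilde u_t-u_t\|_*)$.

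(ii) Put $y=QY$ and $\mu=(|y|-R/2)_+/|y|$, with $\mu=0$ at $y=0$. The gradient with respect to $y$ is $D\pi(y)^\top V\nabla_a\phi+\mu y$, and its length is at most $2\epsilon_0\le1$. Hence $(|y|-R/2)_+\le C\sqrt T$, with $C$ independent of $C_2$. For large $C_2$ this gives $|y|<R$ and $\mu\le2C/C_2$. Thus $a=V^\top y$, and taking the inner product with $v_t$ gives $|\partial_{a_t}\phi+\mu a_t|\le2\epsilon_0$.

Let $c_0=\psi(2b_0)\Phi'(1)\in(0,1)$. For $C_2$ large and $\epsilon_0$ small, we obtain
$$
\partial_{a_t}\phi>-c_0\quad\text{whenever }a_t\le3.\tag{12}
$$
By (11), every $a_t$ lies in $(-1,1)\cup(3,\infty)$. Suppose some $a_t$ lies in $(-1,1)$, and take the first such $t$. Near $a$, we have $\Theta_t=1$ and all other $\Theta_l$ vanish.

Put $U=ku_t$ and $h=1+\psi'(b_t)\Phi(a_t)\in[1,2]$. The bound on the $Z$ block of the gradient reads
$$
\|\lambda Z-hD\rho(Z)^\top U\|_*\le\epsilon_0k .
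$$
By (10), $\|D\rho(Z)^\top U\|_*\le\|U\|_*\le k$, so $\|Z\|_*\le3k/\lambda$. By (9) and (10), $\|D\rho(Z)^\top U-U\|_*\le4C_0\|Z\|_*$. Therefore
$$
\|Z-hU/\lambda\|_*\le(\epsilon_0+24C_0/\lambda)\,k/\lambda .
$$
Since $\|hU/\lambda\|\le1$, the singular value decomposition gives $b_t(hU/\lambda)\ge|U|^2/(2\lambda k)\ge1/(6\lambda)$. The function $b_t$ is $(2C_0/k)$-Lipschitz in the nuclear norm. For small $\epsilon_0$ it follows that $b_t(Z)\ge1/(12\lambda)=2b_0$. But then $\partial_{a_t}\phi\le-\psi(b_t)\Phi'(a_t)\le-c_0$, contradicting (12). ∎

**Lemma 5.** *Consider one random key $u$ and independent noisy copies of it. An observation is one linear functional of any copy (ZO), one linear functional of a new copy (2P), or an entire copy (FO). Set, respectively,*
$$
\iota=\frac1{s^2},\qquad\iota=\frac{\log(2r)}{rs^2},\qquad\iota=\frac m{s^2},
$$
*and assume $s\ge\sqrt m$ for 2P. Suppose an algorithm makes $N_0=\lfloor cd/\iota\rfloor$ adaptive observations and then lists $2N_0$ matrices $Z$. With probability at least $19/20$, all of them satisfy $\langle u,\rho(Z)\rangle<b_0$.*

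*Proof.* We first show that, given the past, the Fisher information of one observation about $\theta$ has trace at most $C\iota$.

For ZO, orthonormalize the functionals applied to each copy. A nonredundant observation is then $\langle\theta,z\rangle$ plus independent $\mathcal N(0,s^2)$ noise, with $|z|=1$, and the trace is $1/s^2$. For FO, one column of $\theta$ is seen with Gaussian noise, and the trace is $m/s^2$.

For 2P, take $|z|=1$, and let $z_j,\theta_j$ denote columns. The observation $\sqrt m\langle\tilde u,z\rangle$ has density $\frac1k\sum_jp_j$. Here $p_j$ is Gaussian with mean $\mu_j=\langle\theta_j,z_j\rangle$ and variance $\nu_j^2=s^2(|z_j|^2+k^{-2})$. Put $q_j(y)=p_j(y)(y-\mu_j)^2/\nu_j^2$. The trace equals
$$
\frac1k\int\frac{\sum_jp_jq_j\,|z_j|^2/\nu_j^2}{\sum_jp_j}\,dy\le\frac1{ks^2}\int\max_jq_j\,dy .
$$
We have $|\mu_j|\le\sqrt m|z_j|\le\nu_j$ and $s/k\le\nu_j\le2s$. Therefore
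$$
q_j(y)\le\frac{C\nu_j}{\nu_j^2+y^2}\le C\min\Big\{\frac ks,\ \frac1{|y|},\ \frac s{y^2}\Big\},
$$
and the integral is at most $C\log(2k)$, as required.

Let $O$ be the transcript. Successive scores are martingale differences, and the sine is $1$-Lipschitz, so $\mathbb E|\nabla_\vartheta\log p(O\mid\vartheta)|^2\le CN_0\iota$. Apply the Gaussian log-Sobolev inequality to the posterior of $\vartheta$, as in Aras et al. [2019]. It bounds the mutual information by
$$
I(\vartheta;O)\le\tfrac12\mathbb E|\nabla_\vartheta\log p(O\mid\vartheta)|^2\le CN_0\iota .
$$
Let $\mathcal E$ be the event that some listed matrix has $\langle u,\rho(Z)\rangle\ge b_0$. If $O$ were independent of $\vartheta$, Hoeffding's inequality and $|\rho(Z)|^2\le k$ would give $\mathcal E$ probability at most $2N_0e^{-b_0^2km/2}\le e^{-c'd}$. The last step uses $d\ge C\log(ds)$. By data processing,
$$
\mathbb P(\mathcal E)\le\frac{I(\vartheta;O)+\log2}{c'd},
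$$
which is at most $1/20$ for small $c$ and large $d$. ∎

### C.3 Proof of Theorem 3

Fix the algorithm's internal randomness, and count its output as one more query. Suppose it makes $N\le N_0T/2$ queries in total.

For 2P, the two answers are equivalent to the first answer and their difference. After subtracting $\omega$ and the two known quadratic terms, the first answer has expected absolute value bounded uniformly in $x$. Take the variance of $\omega$ large enough. At a total variation cost of $0.01$ over the whole run, we may then replace each first answer by the known terms plus $\omega$. Only the difference carries information.

**A simulated oracle.** We define an oracle that runs in phases $t=1,\dots,T$. In phase $t$ it uses the formula for $F(\cdot,\xi)$ with three changes: all summands of index greater than $t$ are deleted, $\Lambda(a_t)$ is deleted, and the factor $\chi(a_t)$ in $\Theta_t$ is replaced by $1$. The phase ends after the first query that contains a point with $b_t\ge b_0$. After phase $T$, the true oracle is used.

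If a point queried in phase $t$ satisfies
$$
|a_l|<1/2\quad\text{for all }l\ge t,\tag{13}
$$
then the simulated and true losses agree near that point.

Until phase $t$ ends, the term $\psi(b_t)\Phi(a_t)$ vanishes near every point queried in it. Hence the queries of phase $t$, including the last, do not depend on $v_t,\dots,v_T$. Given $v_1,\dots,v_{t-1}$, each of these vectors is uniform on the unit sphere of a subspace of dimension at least $D-T$. Since $|\pi|\le2R$, spherical concentration shows that (13) fails somewhere with probability at most
$$
4NT^2\exp\big(-(D-T)/(32R^2)\big)\le0.01 .
$$
Here we use $N\le d^3s^2$ and $d\ge CT\log(ds)$. Outside this event, the simulated and true runs coincide.

**Length of the phases.** Condition on $V$, on the offsets, and on all keys other than $u_t$ together with their copies. The simulated run before phase $t$ is then determined. Until phase $t$ ends, each value returned is a known number minus a known multiple of $\langle\tilde u_t,\rho(Z)\rangle$. Each query therefore supplies at most one observation in the sense of Lemma 5. By that lemma, phase $t$ ends within $N_0$ queries with probability at most $1/20$.

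By Markov's inequality, with probability at least $0.9$, fewer than $T/2$ phases end that quickly. Then the output is queried in some phase $t\le T$, and (13) gives $|a_T|<1/2$. By Lemma 4(ii), with probability at least $0.87$, both (9) holds and the output has $\|\nabla F\|_*>\epsilon_0$. Averaging over the algorithm's randomness, some instance satisfying (9) makes it fail with probability at least $0.87$.

**Scaling.** Let $C_3$ bound the constants in Lemma 4(i), and put $\bar\varepsilon=\varepsilon/\epsilon_0$. Set
$$
f(x,\xi)=\frac{C_3\bar\varepsilon^2}L\,F\Big(\frac{Lx}{C_3\bar\varepsilon},\xi\Big),\qquad
T=\Big\lfloor\frac{L\delta_0}{C_3^2\bar\varepsilon^2}\Big\rfloor,\qquad
s=\frac\sigma{C_3\bar\varepsilon}.
$$
This instance has the required $L,\sigma,\delta_0$, and $\|\nabla f\|_*\le\varepsilon$ exactly when $\|\nabla F\|_*\le\epsilon_0$. The hypotheses of the theorem imply our conditions on $T$, $s$ and $d$. The lower bound is of order $N_0T\asymp dT/\iota$, and the three values of $\iota$ give the three claims. ∎

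### C.4 Proof of Remark 1

In John's position (3), there are vectors $x_i$ with $\|x_i\|=1$ and weights $c_i\ge0$ such that $\sum_ic_ix_ix_i^\top=I$ and $\sum_ic_i=d$. Thus $\zeta$ has the law of $\sum_i\sqrt{c_i}\,\zeta_ix_i$, and $w(I)^2\le\mathsf T^2d$.

The dual norm has Gaussian cotype 2 constant at most $\mathsf T$. By Figiel et al. [1977], it is therefore $2$-equivalent to a Euclidean norm on a subspace of dimension $D\ge cd/\mathsf T^2$, which we may take even. So there is a linear map $Q:\mathbb R^d\to\mathbb R^D$ with $|v|/2\le\|Q^\top v\|_*\le|v|$.

The spectral norm on $\mathbb R^{(D/2)\times2}$ is Euclidean up to a factor $\sqrt2$. Composing its hard instance with $Q$ changes smoothness, noise and gradient norms by constant factors only. Each query to the composition is one query to the original instance, so the ZO bound transfers. ∎
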